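\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\xc}[1]{\par\vspace{.1cm}\noindent{\em #1} }

\title{Inverse Problem for Super-linearization\\ with a Single Smooth Observable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a linear system $\dot z=Mz$ of dimension $n+1$, which $n$-dimensional systems can be super-linearized to it? Yin and Chen studied this question for a polynomial observable. They showed that such an observable exists only if a linear one does, and that it is affine when the blocks $(A,b)$ of $M$ form a controllable pair. Both statements fail for smooth observables, and we determine exactly when. For arbitrary $M$, a smooth observable exists if and only if a linear one exists or the controllable part of $M$ has real eigenvalues of both signs. For controllable $(A,b)$, a non-affine smooth observable exists if and only if the characteristic polynomial of $M$ has a factor of one of four explicit types. We also describe all smooth observables when $M$ is Hurwitz, and show that, with a single observable, an isolated equilibrium is the only equilibrium.
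\end{abstract}

\section{Introduction}\label{sec:intro}

A super-linearization turns a nonlinear system into a linear one by appending finitely many functions of the state, called observables, to the state~\cite{visible,sufficient}. Yin and Chen~\cite{YC} recently reversed the usual point of view: they fix the linear system and look for the nonlinear systems that lead to it. They solved this problem for one polynomial observable under a diagonalizability assumption. Their solution is rigid. The nonlinear part of the observable depends only on the uncontrollable modes of a pair $(A,b)$ read off from the linear system, and it vanishes if there are no such modes.

The proof in~\cite{YC} compares terms of highest degree, whereas the definition of super-linearization does not involve polynomials. We ask whether the rigidity comes from the linear system or from the restriction to polynomials. The answer depends on the spectrum, and we give it in the form of necessary and sufficient conditions.

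\subsection{Problem Formulation}

Throughout the paper there is one observable. Let
$$
M=\begin{bmatrix}A&b\\ c^\top&d\end{bmatrix},\qquad A\in\R^{n\times n},\quad b,c\in\R^n,\quad d\in\R .
$$
We use the terminology of~\cite{YC}:

\begin{Definition}
A $C^1$ function $p:\R^n\to\R$ is {\bf compatible with} $M$ if
\begin{equation}\label{eq:inv}
\frac{\partial p(x)}{\partial x}\bigl(Ax+bp(x)\bigr)=c^\top x+dp(x)\quad\mbox{for all }x\in\R^n .
\end{equation}
\end{Definition}

Equation~\eqref{eq:inv} says that $(M,p)$ is a strong super-linearization of the vector field
\begin{equation}\label{eq:f}
f(x):=Ax+bp(x),
\end{equation}
that is, $z(t):=(x(t),p(x(t)))$ solves $\dot z=Mz$ whenever $\dot x=f(x)$. We address the following problem, in which smooth means $C^\infty$:

\begin{Problem}\label{prob:main}
For which $M$ is there a smooth compatible function? If $(A,b)$ is controllable, when is every smooth compatible function affine?
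\end{Problem}

\subsection{Motivating Examples}

Two examples show that the answers differ from the polynomial ones.

\begin{Example}[Controllable pairs]\label{ex:controllable}
Let $n=1$ and consider
$$
M_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
M_2=\begin{bmatrix}0&1\\-3&-4\end{bmatrix},\qquad
M_3=\begin{bmatrix}0&1\\-2&-3\end{bmatrix}.
$$
In each case $(A,b)=(0,1)$ is controllable, so compatible polynomials are affine. Nevertheless, $p(x)=\sqrt{1+x^2}$ is compatible with $M_1$. The matrix $M_2$ has eigenvalues $-1,-3$, and the equation
$$
x+p+(3x+p)^3=0
$$
defines a non-affine analytic function $p(x)$ on $\R$ that is compatible with it. The eigenvalues $-1,-2$ of $M_3$ are also resonant. Yet Theorem~\ref{thm:rigid} will imply that its only smooth compatible functions are $-x$ and $-2x$.
\end{Example}

\begin{Example}[An analytic observable but no polynomial one]\label{ex:nopoly}
Let $n=3$ and
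$$
M=\begin{bmatrix}1&0&0&0\\0&-1&0&0\\0&0&0&1\\1&1&1&0\end{bmatrix}.
$$
By~\cite[Theorem~1 and Remark~1]{YC}, a compatible polynomial requires a real left eigenvector $(\xi_1,\xi_2,\xi_3,1)$ of $M$. Its eigenvalue $\alpha$ would satisfy
$$
\alpha^2=1,\qquad(\alpha-1)\xi_1=1,\qquad(\alpha+1)\xi_2=1,
$$
which is impossible. Theorem~\ref{thm:exist} will show that a real analytic compatible function on $\R^3$ does exist.
\end{Example}

\subsection{Literature Review}

The closest work is~\cite{YC}, which introduced the inverse problem and identified the roles of the pair $(A,b)$ and of the left eigenvectors of $M$. Earlier work on polynomial systems concerns the forward problem; see~\cite{sufficient} for a sufficient condition and~\cite{canonical} for a canonical form. For systems with an input, \cite{HW} shows under a controllability-type assumption that only affine systems have exact linear time-invariant Koopman representations. Our systems have no input, and Example~\ref{ex:controllable} shows that controllability of $(A,b)$ has no such consequence by itself.

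In the smooth category, linearizing embeddings of compact invariant sets and basins of attraction are characterized in~\cite{KA}. Obstructions caused by multiple limit sets are given in~\cite{LOS} for systems with precompact forward orbits. On the other hand, Arathoon and Kvalheim~\cite{AK} constructed smooth super-linearizable systems with any finite number of isolated equilibria. Theorem~\ref{thm:equil} below shows that one observable never suffices for this, with no assumption on the orbits.

Near an equilibrium, nonresonance conditions give uniqueness of smooth invariant manifolds~\cite{CFL} and of smooth Koopman eigenfunctions~\cite{KR}. Our problem is global, and we allow arbitrary resonances, Jordan blocks, eigenvalues on the imaginary axis, and systems without equilibria. We borrow three ideas. The first is to view an invariant hypersurface as the boundary of a set that is monotone with respect to a cone, as in the theory of monotone flows~\cite{Hirsch}. The second is the Perron--Frobenius theorem for linear flows that preserve a cone~\cite{SV}. The third is the classical fact, which goes back to Sternberg, that smooth eigenfunctions of a linear sink are polynomials; see~\cite{KR} for a modern treatment of this circle of ideas.

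\medskip
\noindent\textbf{Notations.}
We write $z=(x,z_{n+1})$ for a point of $V:=\R^{n+1}$, $\ev$ for the last standard basis vector, and $g_t:=e^{tM}$. Linear forms are row vectors, and $\N_0$ is the set of nonnegative integers. For a function $G$ on $V$, we denote by $DG$ its differential, and set $\partial_wG(z):=DG(z)w$ and $LG(z):=DG(z)Mz$. For an eigenvalue $\alpha$ of $M$, we let $P_\alpha$ be the spectral projector onto its generalized eigenspace. It is a polynomial in $M$, and this polynomial takes the value $1$ at $\alpha$.

\section{Main Results}\label{sec:main}

Let $\mathcal C(A,b):=[\,b\;\;Ab\;\cdots\;A^{n-1}b\,]$. The smallest $M$-invariant subspace that contains $\ev$ is
$$
W:=\operatorname{span}\{g_t\ev: t\in\R\}=\operatorname{col}\mathcal C(A,b)\times\R .
$$
We call $M|_W$ the {\bf controllable part} of $M$, and denote its characteristic polynomial by $\chi(s)$. Equivalently, $\chi$ is the monic polynomial of least degree with $\chi(M)\ev=0$. Let $q:=n-\operatorname{rank}\mathcal C(A,b)$, and let $\lambda_1,\ldots,\lambda_q$ be the eigenvalues of the map induced by $M$ on $V/W$. These are the uncontrollable eigenvalues of $(A,b)$. If $(A,b)$ is controllable, then $W=V$ and $\chi(s)=\det(sI-M)$.

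We call a real left eigenvector $\xi$ of $M$ {\bf normalized} if $\xi\ev=1$. The linear function $p(x)=\ell^\top x$ is compatible exactly when $(-\ell^\top,1)$ is a left eigenvector. The first two theorems solve Problem~\ref{prob:main}.

\begin{Theorem}[Existence]\label{thm:exist}
For any $M\in\R^{(n+1)\times(n+1)}$, the following are equivalent:
\begin{enumerate}
\item There is a $C^1$ compatible function.
\item There is a real analytic compatible function.
\item $M$ has a normalized left eigenvector, or $\chi$ has both a positive and a negative real root.
\end{enumerate}
\end{Theorem}

\begin{Theorem}[Rigidity]\label{thm:rigid}
Let $(A,b)$ be controllable. There is a non-affine smooth compatible function if and only if $\det(sI-M)$ has a factor of one of the following types:
\begin{enumerate}[label={\normalfont(\roman*)}]
\item $(s-\alpha)(s-\beta)$, with $\alpha>0>\beta$;
\item $(s-\beta)(s-k\beta)$, with $\beta\in\R-\{0\}$ and $k\geq3$ an odd integer;
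\item $s(s^2+\omega^2)$, with $\omega>0$;
\item $s^2(s-\beta)$, with $\beta\in\R$.
\end{enumerate}
In that case, the function can be chosen real analytic.
\end{Theorem}

If $M$ is Hurwitz, that is, if all its eigenvalues have negative real parts, then we can describe all smooth compatible functions without assuming controllability.

\begin{Theorem}[Hurwitz matrices]\label{thm:hurwitz}
Let $M$ be Hurwitz. Then the following two items hold:
\begin{enumerate}
\item The equation $G(x,p(x))=0$ defines a bijection between the smooth compatible functions $p$ and the real polynomials $G$ on $\R^{n+1}$ such that
\begin{equation}\label{eq:G}
LG=\alpha G\mbox{ for some }\alpha\in\R,\qquad \partial_\ev G>0\mbox{ everywhere},\qquad \partial_\ev G(0)=1 .
\end{equation}
In particular, every such $p$ is analytic and algebraic. It is a polynomial if and only if $\partial_\ev G\equiv1$.
\item Suppose also that $M$ is diagonalizable over $\C$. There is a non-polynomial smooth compatible function if and only if
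\begin{equation}\label{eq:res}
\alpha=k\beta+2\sum_{j=1}^q\eta_j\re\lambda_j
\end{equation}
for some distinct real roots $\alpha,\beta$ of $\chi$, some odd $k\geq1$, and some $\eta\in\N_0^q$.
\end{enumerate}
\end{Theorem}

The last theorem restricts the dynamics that one observable can produce.

\begin{Theorem}[Equilibria]\label{thm:equil}
Let $M\in\R^{(n+1)\times(n+1)}$ be arbitrary and let $p$ be a $C^1$ compatible function. If the vector field~\eqref{eq:f} has an isolated equilibrium, then it has no other equilibrium.
\end{Theorem}

We make two remarks.

\begin{Remark}
Controllability and the absence of factors of types (ii)--(iv) hold on an open and dense set of matrices. For these matrices, a nonlinear smooth system can be strongly super-linearized to $M$ exactly when $M$ has real eigenvalues of both signs. Thus rigidity and its failure each occur on a nonempty open set.
\end{Remark}

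\begin{Remark}
The regularity assumptions matter. The graph of the continuous function $-x\log|x|$ is invariant under $\dot x=-x$, $\dot z_2=x-z_2$, although item~3 of Theorem~\ref{thm:exist} fails. In Theorem~\ref{thm:rigid}, no fixed finite order of smoothness suffices. Indeed, take $\dot z_1=z_1$, $\dot z_2=\gamma z_2$, with $\gamma>1$ irrational, in coordinates where $\ev=(1,1)$. The invariant curve $z_2+z_1|z_1|^{\gamma-1}=0$ is a graph in the direction $\ev$, and is of class $C^j$ for every integer $j<\gamma$.
\end{Remark}

\section{Proofs of the Main Results}\label{sec:proofs}

The proofs are organized as follows.
\begin{enumerate}
\item We show that the graph of a compatible function is monotone with respect to the cone generated by the orbit of $\ev$. This replaces the comparison of degrees in~\cite{YC}. It reduces matters to the case where the smallest and largest real parts of the roots of $\chi$ are themselves roots.
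\item We prove Theorem~\ref{thm:exist}. If $\chi$ has real roots of both signs, we construct an analytic graph as an envelope. Otherwise, the cone yields a normalized left eigenvector.
\item When the spectrum lies on one side of the imaginary axis, we represent a smooth graph as the zero set of an eigenfunction of $L$. Monotonicity of this eigenfunction gives Theorems~\ref{thm:rigid} and~\ref{thm:hurwitz}.
\end{enumerate}
Theorem~\ref{thm:equil} needs only Lemma~\ref{lem:basic} and is proved last.

\subsection{The invariant cone}

It is convenient to let $V$ be any finite-dimensional real vector space, with a linear map $M$ and a vector $\ev\neq0$. The subspace $W$ and the polynomial $\chi$ are defined as before. A {\it graph} is a set $\Gamma=\{\rho=0\}$, where $\rho\in C^1(V)$ satisfies
\begin{equation}\label{eq:rho}
\rho(z+\tau\ev)=\rho(z)+\tau\quad\mbox{for all }z\in V,\ \tau\in\R .
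\end{equation}
In any basis ending with $\ev$, this means that $\rho(z)=z_{n+1}-p(x)$. The regularity of $\Gamma$ is that of $\rho$, and $p$ is affine exactly when $\Gamma$ is an affine hyperplane. Put $a(z):=d-\frac{\partial p(x)}{\partial x}b$. By computation,
$$
L\rho=a\rho+\Bigl[c^\top x+dp-\frac{\partial p}{\partial x}(Ax+bp)\Bigr].
$$
If $\Gamma$ is invariant under the flow $g_t$, then $L\rho=0$ on $\Gamma$, so the bracket vanishes and $p$ is compatible. Conversely, if $p$ is compatible, then
\begin{equation}\label{eq:cofactor}
L\rho=a\rho,\qquad\mbox{and hence}\qquad \rho(g_tz)=\rho(z)\exp\int_0^ta(g_sz)\,ds\quad(t\in\R).
\end{equation}
Thus compatible functions correspond to invariant graphs. In particular, they are unchanged by the time reversal $M\mapsto-M$.

Let $K\subseteq W$ be the closed convex cone generated by $\{g_t\ev:t\in\R\}$. It spans $W$, and $g_tK=K$ for all $t$. It is {\it pointed} if $K\cap(-K)=\{0\}$. Note also that a normalized left eigenvector $\xi$ with eigenvalue $\alpha$ satisfies
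\begin{equation}\label{eq:xi}
\xi\pi(M)\ev=\pi(\alpha)\quad\mbox{for every polynomial }\pi .
\end{equation}
Therefore $\chi(\alpha)=0$, $\xi P_\alpha\ev=1$, and $\xi|_W$ is determined by $\alpha$.

\begin{Lemma}\label{lem:basic}
Let $\Gamma=\{\rho=0\}$ be an invariant graph. Then the following hold:
\begin{enumerate}
\item $\rho(z+w)\geq\rho(z)$ for all $z\in V$ and $w\in K$.
\item If $z\in\Gamma\cap\ker M$, then $D\rho(z)$ is a normalized left eigenvector with eigenvalue $a(z)$.
\item The function $a$ is equal to a constant $\alpha$ on $\ker M$. If $\alpha\neq0$, then $\ker M\subseteq\Gamma$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For item~1, it suffices to consider $w=\tau g_t\ev$ with $\tau>0$. By~\eqref{eq:rho}, we may assume that $z\in\Gamma$. By~\eqref{eq:cofactor}, $\rho(z+w)$ then has the sign of $\rho(g_{-t}z+\tau\ev)=\tau$.

For item~2, apply~\eqref{eq:cofactor} at $z+\epsilon w$, divide by $\epsilon$, and let $\epsilon\to0$. This gives $D\rho(z)g_tw=e^{a(z)t}D\rho(z)w$ for all $w\in V$. Moreover, $D\rho(z)\ev=1$ by~\eqref{eq:rho}.

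For item~3, note that $a\rho=L\rho=0$ on $\ker M$. By item~2, each value of $a$ on $\ker M$ is therefore zero or an eigenvalue of $M$. Since $a$ is continuous, it is constant there. If the constant is nonzero, then $\rho=0$ on $\ker M$.
\end{proof}

We will often pass to quotients. Let $N$ be a proper $M$-invariant subspace of $W$. Then $\ev\notin N$, so $M$ and $\ev$ induce data of the same kind on $V/N$. There, $W$ becomes $W/N$ and $\chi$ is replaced by one of its divisors. Every nonconstant monic real divisor $\pi$ of $\chi$ arises in this way, with $N=\pi(M)W$. Normalized left eigenvectors and invariant graphs pull back from $V/N$ to $V$. A graph and its pullback have the same regularity, and one is a hyperplane if and only if the other is.

\begin{Lemma}\label{lem:reduce}
Every invariant graph is the pullback of an invariant graph in a quotient $V/N$ whose cone is pointed.
\end{Lemma}

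\begin{proof}
The set $N:=K\cap(-K)$ is an invariant subspace of $W$. By item~1 of Lemma~\ref{lem:basic}, $\rho$ is constant along $N$. Hence $\ev\notin N$, and $\rho$ descends to $V/N$. Since $K+N=K$, the image of $K$ is closed and pointed, and it is the cone of the quotient.
\end{proof}

The next lemma is a case of the Perron--Frobenius theorem for cones~\cite{SV}. A direct proof is given in Appendix~\ref{app:PF}.

\begin{Lemma}\label{lem:PF}
Let $K$ be pointed, and let $\beta$ be the smallest or the largest real part of a root of $\chi$. Then there is a nonzero $v\in K$ with $Mv=\beta v$. In particular, $\chi(\beta)=0$.
\end{Lemma}

\subsection{Proof of Theorem~\ref{thm:exist}}

We treat the two possible positions of the real roots in two propositions.

\begin{proposition}\label{prop:onesided}
Suppose that $\chi$ does not have real roots of both signs. If there is an invariant graph, then $M$ has a normalized left eigenvector.
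\end{proposition}

\begin{proof}
By Lemma~\ref{lem:reduce}, we may assume that $K$ is pointed. By Lemma~\ref{lem:PF} and time reversal, we may further assume that every root of $\chi$ has nonnegative real part. We claim that for each $\tau\in\R$ there is a $T>0$ such that
\begin{equation}\label{eq:absorb}
\int_0^Tg_t\ev\,dt-\tau\ev\in K .
\end{equation}
Let $\nu$ be a linear form on $W$ of norm one. The function $\nu g_t\ev$ is a nonzero exponential polynomial whose exponents have nonnegative real parts. Its Laplace transform has a pole in the closed right half-plane, so $\int_0^\infty|\nu g_t\ev|\,dt=\infty$. The open sets
$$
\Bigl\{\nu:\int_0^T|\nu g_t\ev|\,dt>|\tau\nu\ev|\Bigr\}
$$
thus increase with $T$ and cover the unit sphere. By compactness, one of them contains it. For this $T$, every linear form that is nonnegative on $K$ is nonnegative on the vector in~\eqref{eq:absorb}. The claim follows from the separation theorem.

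If $\ev$ is not in the range of $M$, then there is a $\xi$ with $\xi M=0$ and $\xi\ev=1$, and we are done. Otherwise, write $\ev=Mz^*$. Given $\epsilon\neq0$, choose $\tau$ so that $z:=\epsilon(z^*+\tau\ev)$ lies on the graph, and let $w\in K$ be the corresponding vector in~\eqref{eq:absorb}. Then
$$
g_T(\epsilon z^*)=\epsilon z^*+\epsilon\int_0^Tg_t\ev\,dt=z+\epsilon w .
$$
By item~1 of Lemma~\ref{lem:basic}, $\epsilon\rho(z+\epsilon w)\geq0$. The flow preserves the sign of $\rho$, so $\epsilon\rho(\epsilon z^*)\geq0$. Letting $\epsilon\to0$ from both sides, we obtain $\rho(0)=0$. By item~2 of Lemma~\ref{lem:basic}, $D\rho(0)$ is a normalized left eigenvector.
\end{proof}

\begin{proposition}\label{prop:saddle}
If $\chi$ has real roots $\alpha>0>\beta$, then there is a real analytic invariant graph that is not a hyperplane.
\end{proposition}

\begin{proof}
We construct a quadratic function $Y$, and take the union of the orbits that are tangent to its zero set.

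\xc{Step 1: The function $Y$.}
Since $\chi(\alpha)=0$, the rule $\pi(M)\ev\mapsto\pi(\alpha)$ defines a linear form on $W$. Extend it to $V=\R^{n+1}$ and compose it with $P_\alpha$. The resulting form $\xi_+$ satisfies
$$
\xi_+g_t\ev=e^{\alpha t}\qquad\mbox{and}\qquad\xi_+(M-\alpha I)^{n+1}=0 .
$$
For $0<\delta\leq1$, define a linear map $u_+:V\to\R^n$ with components $u_{+,j}:=\delta^{-j}\xi_+(M-\alpha I)^j$, for $j=1,\ldots,n$. Then $u_+$ vanishes on $W$, and
\begin{equation}\label{eq:u}
L\xi_+=\alpha\xi_++\delta u_{+,1},\qquad Lu_+=(\alpha I+\delta S)u_+,
\end{equation}
where $S$ is the nilpotent shift matrix. Define $\xi_-$ and $u_-$ in the same way from $\beta$. Let $u:=(u_+,u_-)$ and
$$
Y:=\xi_++\xi_-+|u|^2-1,\qquad R:=(L-\alpha)(L-\beta)Y .
$$
By~\eqref{eq:u}, there is a constant $C$, independent of $\delta$, such that
$$
R\geq\alpha(2\alpha-\beta)|u_+|^2+\beta(2\beta-\alpha)|u_-|^2-\alpha\beta-C\delta\bigl(|u|+|u|^2\bigr).
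$$
The numbers $\alpha(2\alpha-\beta)$, $\beta(2\beta-\alpha)$, and $-\alpha\beta$ are positive. We fix $\delta$ so small that $R>0$ on $V$.

Let $\Sigma:=\{Y=LY=0\}$. For $z\in\Sigma$, we have $L^2Y(z)=R(z)>0$. Moreover, by variation of constants,
\begin{equation}\label{eq:touch}
Y(g_tz)=\int_0^t\frac{e^{\alpha(t-s)}-e^{\beta(t-s)}}{\alpha-\beta}\,R(g_sz)\,ds>0\qquad\mbox{for all }t\neq0 .
\end{equation}
Consider the invariant set $\Gamma:=\bigcup_{t\in\R}g_t\Sigma$. By~\eqref{eq:touch}, a point $z$ lies in $\Gamma$ if and only if the function $t\mapsto Y(g_tz)$ is nonnegative and has a zero.

\xc{Step 2: $\Gamma$ meets each line parallel to $\ev$ once.}
Let $\kappa(t):=e^{\alpha t}+e^{\beta t}$ and $\psi_z(t):=Y(g_tz)/\kappa(t)$. Since $u$ vanishes on $W$,
\begin{equation}\label{eq:shift}
\psi_{z+\tau\ev}(t)=\psi_z(t)+\tau .
\end{equation}
We show that $\psi_z$ attains its infimum. Let $t\to+\infty$. Then $\xi_-g_tz$ and $u_-(g_tz)$ tend to zero. If $u_+(z)\neq0$, then $e^{-\alpha t}u_+(g_tz)$ is a nonzero polynomial in $t$, while $\xi_+g_tz=O(t^ne^{\alpha t})$. In this case, $\psi_z(t)\to+\infty$. If $u_+(z)=0$, then $\xi_+g_tz=e^{\alpha t}\xi_+z$, and
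$$
\psi_z(t)=\xi_+z-\frac{1+o(1)}{\kappa(t)} .
$$
In both cases, $\psi_z$ takes a value strictly below its limit at $+\infty$. The same holds at $-\infty$, so the infimum is attained. By Step~1, $\Gamma=\{z:\min_t\psi_z(t)=0\}$. By~\eqref{eq:shift}, this is the graph of
$$
p(x):=-\min_{t\in\R}\psi_{(x,0)}(t).
$$

\xc{Step 3: $p$ is analytic and not affine.}
Consider the equations
$$
Y(g_t(x,\tau))=0,\qquad LY(g_t(x,\tau))=0
$$
in the unknowns $(\tau,t)$. They have a solution for every $x$, and every solution has $\tau=p(x)$. At a solution, their Jacobian determinant with respect to $(\tau,t)$ is $\kappa(t)\,L^2Y(g_t(x,\tau))>0$. By the analytic implicit function theorem, $p$ is analytic.

For $z\in\Gamma\cap W$, we have $e^{\alpha t}\xi_+z+e^{\beta t}\xi_-z\geq1$ for all $t$. Hence $\xi_+z>0$ and $\xi_-z>0$. If $\Gamma$ were a hyperplane, then $\Gamma\cap W$ would be a hyperplane of $W$ on which $\xi_+$ and $\xi_-$ are positive, and therefore constant. This is impossible, because $\xi_+|_W$ and $\xi_-|_W$ are linearly independent.
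\end{proof}

Theorem~\ref{thm:exist} now follows. Item~1 implies item~3 by Proposition~\ref{prop:onesided}. Item~3 implies item~2 by Proposition~\ref{prop:saddle}, since a normalized left eigenvector gives a linear compatible function. Item~2 clearly implies item~1. \qed

\subsection{Monotone eigenfunctions}

If $LG=\alpha G$, then $G(z)=e^{\alpha t}G(g_{-t}z)$, and so
\begin{equation}\label{eq:transport}
\partial_wG(z)=DG(g_{-t}z)\,e^{\alpha t}g_{-t}w\qquad\mbox{for all }z,w\in V,\ t\in\R .
\end{equation}
In particular, if $\partial_\ev G\geq0$ everywhere, then $\partial_wG\geq0$ everywhere for all $w\in K$. The following lemma produces such eigenfunctions from invariant graphs.

\begin{Lemma}\label{lem:eigen}
Suppose that $V=V_0\oplus V_+$, where $V_0=\ker M$ and $V_+$ is an invariant subspace on which all eigenvalues have real part at least $\sigma>0$. Let $\Gamma=\{\rho=0\}$ be a smooth invariant graph, and let $\alpha$ be the value of $a$ on $V_0$. There is a smooth function $G$ with zero set $\Gamma$ such that $LG=\alpha G$ and the following hold:
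\begin{enumerate}
\item For each $z_0\in V_0$, the function $G(z_0+\cdot)$ is a polynomial on $V_+$ of degree at most $\alpha/\sigma$.
\item If $\alpha\neq0$, then $G=0$ and $DG=D\rho$ on $V_0$, and $\partial_\ev G>0$ on $V$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Define
$$
\varphi(z):=\int_0^\infty\bigl(a(g_{-t}z)-\alpha\bigr)\,dt,\qquad G:=e^{-\varphi}\rho .
$$
As $t\to+\infty$, the point $g_{-t}z$ converges exponentially to the component of $z$ in $V_0$. The function $a-\alpha$ and its derivatives along $V_0$ vanish on $V_0$, and each differentiation along $V_+$ produces an exponentially small factor $g_{-t}|_{V_+}$. Hence the integrand and all its derivatives in $z$ decay exponentially, locally uniformly in $z$. It follows that $\varphi$ is smooth, that $\varphi=0$ on $V_0$, and that $L\varphi=a-\alpha$. By~\eqref{eq:cofactor}, $LG=\alpha G$.

Differentiate the identity $G(z)=e^{\alpha t}G(g_{-t}z)$ $j$ times along $V_+$, and let $t\to+\infty$. The right-hand side tends to zero if $j\sigma>\alpha$. This proves item~1.

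Now let $\alpha\neq0$. By Lemma~\ref{lem:basic}, $\rho=0$ on $V_0$. Thus, for $z_0\in V_0$, the form $DG(z_0)=D\rho(z_0)$ is a normalized left eigenvector with eigenvalue $\alpha$. Take $w:=P_\alpha\ev$ and $z\in z_0+V_+$ in~\eqref{eq:transport}. The vector $e^{\alpha t}g_{-t}w$ grows at most polynomially, whereas $DG(g_{-t}z)-DG(z_0)$ decays exponentially. Using~\eqref{eq:xi}, we obtain
$$
\partial_wG(z)=\lim_{t\to+\infty}DG(z_0)\,e^{\alpha t}g_{-t}w=DG(z_0)w=1 .
$$
Hence $G(z+\tau w)=G(z)+\tau$ for all $z$ and $\tau$. Therefore $DG(z)=DG(z')$, where $z':=z-G(z)w$ lies on $\Gamma$. On $\Gamma$, we have $\partial_\ev G=e^{-\varphi}>0$.
\end{proof}

The next lemma explains why only odd resonances matter.

\begin{Lemma}\label{lem:odd}
Suppose that all eigenvalues of $M$ have positive real parts. Let $G$ be a real polynomial such that $LG=\alpha G$ with $\alpha\in\R$, and such that $\partial_\ev G$ is nonnegative and nonconstant. Then there are a real root $\beta<\alpha$ of $\chi$, an odd integer $k\geq1$, and a nonzero polynomial $H\geq0$ that is constant along $W$ and satisfies $LH=(\alpha-k\beta)H$.
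\end{Lemma}

\begin{proof}
By~\eqref{eq:transport}, the subspace $N:=\{w\in W:\partial_wG\equiv0\}$ is invariant. It does not contain $\ev$, so we may pass to $V/N$ and assume that $N=\{0\}$. Since $\partial_wG\geq0$ for all $w\in K$, the cone $K$ is then pointed. Let $\beta$ be the smallest real part of a root of $\chi$, and let $v\in K$ be the eigenvector given by Lemma~\ref{lem:PF}.

Suppose that $\beta\geq\alpha$. Then $e^{\alpha t}g_{-t}\ev$ grows at most polynomially as $t\to+\infty$, and~\eqref{eq:transport} gives
$$
\partial_\ev G(z)-\partial_\ev G(0)=\bigl(DG(g_{-t}z)-DG(0)\bigr)e^{\alpha t}g_{-t}\ev\longrightarrow0 .
$$
This contradicts the assumption that $\partial_\ev G$ is nonconstant. Thus $\beta<\alpha$.

Since $v\notin N$, there is a largest $k\geq1$ for which $H:=\partial_v^kG$ is nonzero. Differentiating $G(g_tz)=e^{\alpha t}G(z)$ $k$ times along $v$ gives $LH=(\alpha-k\beta)H$. For each $z$, the function $\tau\mapsto\partial_vG(z+\tau v)$ is a nonnegative polynomial of degree at most $k-1$, in which $\tau^{k-1}$ has the coefficient $H(z)/(k-1)!$. Hence $k$ is odd and $H\geq0$.

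Finally, let $w\in K$. The function $\tau\mapsto\partial_wG(z+\tau v)$ is a nonnegative polynomial of degree at most $k$, in which $\tau^k$ has the coefficient $\partial_wH(z)/k!$. Since $k$ is odd, this coefficient vanishes. As $K$ spans $W$, the polynomial $H$ is constant along $W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}

In this subsection $V=W$, that is, $\ev$ is a cyclic vector. This property passes to quotients.

\xc{Proof of necessity.}
We assume that $\chi$ has no factor of types (i)--(iv), and show that every smooth invariant graph $\Gamma$ is a hyperplane. The assumption passes to divisors of $\chi$ and is preserved by time reversal. By Lemmas~\ref{lem:reduce} and~\ref{lem:PF} and the absence of type~(i), we may assume that $K$ is pointed and that all roots of $\chi$ have nonnegative real parts.

Suppose that some root lies on the imaginary axis. By Lemma~\ref{lem:PF}, zero is a root. Since type~(iii) is absent, it is the only root on that axis. We claim that it is simple. Otherwise, since type~(iv) is absent, it is a double root and the only real root. By Lemma~\ref{lem:PF}, no root has positive real part, so $\chi=s^2$. But then $g_t\ev=\ev+tM\ev$, and $K$ contains the nonzero vectors $\pm M\ev$, a contradiction.

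We conclude that Lemma~\ref{lem:eigen} applies, with $\dim V_0\leq1$. Let $G$ and $\alpha$ be as in that lemma. If $\alpha=0$, then $G$ is constant along $V_+$, so $\Gamma$ contains a translate of $V_+$. Since $\Gamma$ is a graph, this translate is a hyperplane and is equal to $\Gamma$.

Now let $\alpha\neq0$. By Lemma~\ref{lem:basic} and~\eqref{eq:xi}, $\alpha$ is a root of $\chi$, and $DG$ is equal to the same normalized left eigenvector $\xi$ at all points of $V_0$. Write $\ev=\ev_0+\ev_+$ with $\ev_0\in V_0$ and $\ev_+\in V_+$. Then $V_0=\R\ev_0$, where $\ev_0$ may be zero, and $\ev_+$ is cyclic in $V_+$. For $\tau\in\R$, put
$$
G_\tau(z):=G(\tau\ev_0+z),\qquad z\in V_+ .
$$
These are polynomials of uniformly bounded degree. Each has constant term zero and linear part $\xi|_{V_+}$, and satisfies $LG_\tau=\alpha G_\tau$. The function $G$ is nondecreasing along every vector of $K$, and $\ev_0=\lim_{t\to+\infty}g_{-t}\ev$ lies in $K$. Hence $G_\tau(z)$ is nondecreasing in $\tau$.

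We show that $G_\tau$ converges as $\tau\to\pm\infty$. The projection $K_+$ of $K$ to $V_+$ has nonempty interior. If $\theta\ev_0+z\in K$ with $z\in V_+$, then monotonicity gives
$$
G_\tau(-z)\leq G_{\tau+\theta}(0)=0=G_{\tau-\theta}(0)\leq G_\tau(z).
$$
Thus $G_\tau$ converges pointwise on $-K_+$ as $\tau\to+\infty$, and on $K_+$ as $\tau\to-\infty$. Since the degrees are bounded, the coefficients converge. Call the limiting polynomials $G_{\pm\infty}$. They satisfy $LG_{\pm\infty}=\alpha G_{\pm\infty}$. Passing to the limit in the inequality $G_\tau(z)\leq G_{\tau+\theta}(z+\theta\ev_+)$, valid for $\theta\geq0$, we also obtain $\partial_{\ev_+}G_{\pm\infty}\geq0$.

Suppose that one of the functions $\partial_{\ev_+}G_{\pm\infty}$ is nonconstant. Apply Lemma~\ref{lem:odd} on $V_+$ with the cyclic vector $\ev_+$. The polynomial $H$ is then a nonzero constant, so $\alpha=k\beta$ with $k$ odd and $0<\beta<\alpha$. This gives a factor of type~(ii), which is excluded.

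Hence both functions $\partial_{\ev_+}G_{\pm\infty}$ are constant. By~\eqref{eq:transport} and cyclicity, all first derivatives of $G_{\pm\infty}$ are constant, so $G_{+\infty}=G_{-\infty}=\xi|_{V_+}$. Since $G_{-\infty}\leq G_\tau\leq G_{+\infty}$, we have $G_\tau=\xi|_{V_+}$ for every $\tau$. Therefore $G$ is linear and $\Gamma$ is a hyperplane.

\xc{Proof of sufficiency.}
Type~(i) is covered by Proposition~\ref{prop:saddle}. For the other types, we pass to a quotient and assume that $\chi$ is equal to the given factor. A linear map with a cyclic vector is determined up to isomorphism by its characteristic polynomial. It therefore suffices to treat one model for each $\chi$:
\begin{enumerate}
\item For $\chi=(s-\beta)(s-k\beta)$, take $Mz=(\beta z_1,k\beta z_2)$, $\ev=(1,1)$, and
$$
G=z_2+z_1^k\quad\mbox{on }\Omega=\R^2 .
$$
\item For $\chi=s(s^2+\omega^2)$, take $Mz=(-\omega z_2,\omega z_1,0)$, $\ev=(1,0,1)$, and
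$$
G=2z_3+\sqrt{1+z_1^2+z_2^2}\quad\mbox{on }\Omega=\R^3 .
$$
\item For $\chi=s^3$, take $Mz=(z_2,z_3,0)$, $\ev=(0,0,1)$, and
$$
G=2z_1+z_3-\frac{1+z_2^2}{z_3}\quad\mbox{on }\Omega=\{z_3>0\} .
$$
\item For $\chi=s^2(s-\beta)$ with $\beta\neq0$, take $Mz=(\beta z_2,0,\beta z_3)$, $\ev=(0,1,1)$, and
$$
G=z_2\log\frac{z_3}{z_2}+z_2-\frac1{z_2}-z_1\quad\mbox{on }\Omega=\{z_2>0,\ z_3>0\} .
$$
\end{enumerate}
In each model, $\ev$ is cyclic and $\Omega$ is invariant. We have $LG=k\beta G$ in the first model and $LG=0$ in the others, so $\{G=0\}$ is invariant. Moreover, $\partial_\ev G\geq1$ on $\Omega$. In the first model, this holds because $k$ is odd. In the last one,
$$
\partial_\ev G=\log\frac{z_3}{z_2}+\frac{z_2}{z_3}+\frac1{z_2^2},
$$
and $\log\theta+1/\theta\geq1$ for $\theta>0$. Every line parallel to $\ev$ meets $\Omega$ either in the whole line or in a half-line of direction $\ev$, at whose endpoint $G\to-\infty$. Thus $G$ has exactly one zero on each such line. By the implicit function theorem, $\{G=0\}$ is an analytic graph. It is not a hyperplane; in the last two models, this is seen from the slices $z_3=1$ and $z_2=1$, respectively. \qed

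\subsection{Proof of Theorem~\ref{thm:hurwitz}}

The conditions in the theorem are preserved by time reversal, so we assume that all eigenvalues have positive real parts. Every invariant graph is closed, and therefore contains the origin.

\xc{Proof of item~1.}
Let $p$ be smooth and compatible. By Lemma~\ref{lem:basic}, $a(0)$ is an eigenvalue, so it is nonzero. Lemma~\ref{lem:eigen}, with $V_0=\{0\}$, gives a polynomial $G$ that satisfies~\eqref{eq:G} and whose zero set is the graph of $p$.

Conversely, let $G$ satisfy~\eqref{eq:G}. On each line parallel to $\ev$, it is a polynomial with positive derivative, and so has exactly one zero. Thus $\{G=0\}$ is an analytic invariant graph.

Suppose that $G_1$ and $G_2$ satisfy~\eqref{eq:G} and define the same graph $\{\rho=0\}$. Then $G_i=\theta_i\rho$, where
$$
\theta_i(z):=\int_0^1\partial_\ev G_i\bigl(z-s\rho(z)\ev\bigr)\,ds
$$
is continuous and positive, with $\theta_i(0)=1$. Hence $DG_1(0)=DG_2(0)=D\rho(0)$, and $G_1$ and $G_2$ have the same eigenvalue $\alpha$. The continuous function $\theta_1/\theta_2$ is therefore constant along orbits. Every orbit tends to the origin in backward time, so $G_1=G_2$.

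If $\partial_\ev G\equiv1$, then $p(x)=-G(x,0)$ is a polynomial. Conversely, if $p$ is a polynomial, then so is $a$. Since $L$ does not raise degrees, the identity $L\rho=a\rho$ forces $a$ to be constant. Then $\rho$ satisfies~\eqref{eq:G}, so $G=\rho$ and $\partial_\ev G\equiv1$.

\xc{Proof of item~2.}
Choose complex linear coordinates $y_1,\ldots,y_q$ on $V/W$ with $Ly_j=\lambda_jy_j$, such that each $y_j$ is real or belongs to a conjugate pair.

Suppose that $p$ is not a polynomial, and let $G$ and $\alpha$ be as in~\eqref{eq:G}. Since $DG(0)$ is a normalized left eigenvector, $\chi(\alpha)=0$. By item~1, Lemma~\ref{lem:odd} applies and gives $\beta$, $k$, and a polynomial $H(y)$. Every monomial of $H$ is an eigenfunction of $L$ with eigenvalue $\alpha-k\beta$. Average $H$ over the compact group that independently changes the sign of each real coordinate and rotates each conjugate pair. This retains exactly those monomials of $H$ that have the form $\prod_j|y_j|^{2\eta_j}$. Since $H\geq0$ and $H\neq0$, the average is nonzero. Computing the eigenvalue of one retained monomial gives~\eqref{eq:res}.

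Conversely, suppose that~\eqref{eq:res} holds. Since $M$ is diagonalizable, there are normalized left eigenvectors $\xi_\alpha$ and $\xi_\beta$ for the roots $\alpha$ and $\beta$ of $\chi$. Put
$$
G:=\xi_\alpha+\xi_\beta^{\,k}\prod_{j=1}^q|y_j|^{2\eta_j},\qquad\mbox{so that}\qquad
\partial_\ev G=1+k\,\xi_\beta^{\,k-1}\prod_{j=1}^q|y_j|^{2\eta_j}.
$$
As $\alpha\neq\beta$, we have $(k,\eta)\neq(1,0)$. Hence $G$ satisfies~\eqref{eq:G} and $\partial_\ev G$ is nonconstant. By item~1, it defines a non-polynomial compatible function. \qed

\subsection{Proof of Theorem~\ref{thm:equil}}

Let $\Gamma$ be the graph of $p$. By~\eqref{eq:inv}, $M$ maps $(x,p(x))$ to $\bigl(f(x),\frac{\partial p}{\partial x}f(x)\bigr)$. The equilibria of $f$ therefore correspond to the points of $\Gamma\cap\ker M$. Let $z^*$ be an isolated point of this set, and let $\alpha$ be as in item~3 of Lemma~\ref{lem:basic}. If $\alpha\neq0$, then $\ker M\subseteq\Gamma$. This forces $\ker M=\{0\}$, and we are done.

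Let $\alpha=0$. By item~2 of Lemma~\ref{lem:basic}, zero is an eigenvalue. Let $Z$ be its generalized eigenspace, and put $v:=P_0\ev\in Z$. By the same item and~\eqref{eq:xi},
\begin{equation}\label{eq:cross}
\partial_v\rho=1\quad\mbox{on }\Gamma\cap\ker M .
\end{equation}
If $\dim Z=1$, then $\ker M=\R v$. The function $\tau\mapsto\rho(\tau v)$ has positive derivative at each of its zeros, so it has only one zero.

It remains to exclude the case $\dim Z\geq2$. By~\eqref{eq:cross}, $\Gamma\cap Z$ is then a manifold of positive dimension near $z^*$. Choose nonzero vectors $w_j\in Z$ with $w_j\to0$ and $z^*+w_j\in\Gamma$. Since $z^*$ is isolated, $Mw_j\neq0$ for large $j$. Thus $t\mapsto g_tw_j$ is a nonconstant polynomial of degree at most $n$. Fix $\delta>0$, and let $T_j$ be the first positive time at which $|g_tw_j|=\delta$. Then $T_j\to\infty$, and Markov's inequality for polynomials on $[0,T_j]$ gives
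$$
|Mg_{T_j}w_j|\leq\frac{2n^2\delta}{T_j}\longrightarrow0 .
$$
Let $w$ be a limit point of the sequence $g_{T_j}w_j$. Then $|w|=\delta$ and $Mw=0$. Also, $z^*+w\in\Gamma$, because $\Gamma$ is closed and invariant. Since $\delta$ is arbitrary, $z^*$ is not isolated, a contradiction. \qed

\section{Conclusion and Outlook}

We studied the inverse problem for super-linearization with one observable that need not be polynomial. We characterized the matrices that admit a smooth observable and, for controllable $(A,b)$, those that admit a non-affine one. Both criteria are the same for smooth and for real analytic observables, and both differ from the polynomial criteria. For Hurwitz matrices, all smooth observables are algebraic.

Several questions remain open. We have no spectral criterion for all smooth observables to be polynomial when $(A,b)$ is uncontrollable and $M$ is arbitrary. Theorem~\ref{thm:equil} shows that two isolated equilibria require at least two observables, but we do not know the least number that suffices. Finally, our arguments use the fact that a hypersurface has two sides, so the case of several observables will need a substitute for the cone $K$.

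\begin{thebibliography}{99}

\bibitem{visible}
M.-A. Belabbas. Visible and hidden observables in super-linearization. arXiv:2211.02739, 2022.

\bibitem{sufficient}
M.-A. Belabbas and X. Chen. A sufficient condition for the super-linearization of polynomial systems. arXiv:2301.04048, 2023.

\bibitem{YC}
H. Yin and X. Chen. Inverse problem for super-linearization with single observable and diagonalizable principal submatrix. arXiv:2611.20486, 2026.

\bibitem{canonical}
M.-A. Belabbas. Canonical forms for polynomial systems with balanced super-linearizations. arXiv:2212.12054, 2022.

\bibitem{HW}
J. Heeg and K. Worthmann. Limitations of LTI Koopman modeling for nonlinear control systems. arXiv:2604.25290, 2026.

\bibitem{KA}
M. D. Kvalheim and P. Arathoon. Linearizability of flows by embeddings. arXiv:2305.18288, 2023.

\bibitem{LOS}
Z. Liu, N. Ozay, and E. D. Sontag. On the non-existence of immersions for systems with multiple omega-limit sets. {\it IFAC World Congress}, 2023.

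\bibitem{AK}
P. Arathoon and M. D. Kvalheim. Koopman embedding and super-linearization counterexamples with isolated equilibria. arXiv:2306.15126, 2023.

\bibitem{CFL}
X. Cabr\'e, E. Fontich, and R. de la Llave. The parameterization method for invariant manifolds I: Manifolds associated to non-resonant subspaces. {\it Indiana University Mathematics Journal} 52, 2003.

\bibitem{KR}
M. D. Kvalheim and S. Revzen. Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits. arXiv:1911.11996, 2019.

\bibitem{Hirsch}
M. W. Hirsch. Systems of differential equations which are competitive or cooperative: III. Competing species. {\it Nonlinearity} 1, 1988.

\bibitem{SV}
H. Schneider and M. Vidyasagar. Cross-positive matrices. {\it SIAM Journal on Numerical Analysis} 7, 1970.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:PF}}\label{app:PF}

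By time reversal, we may let $\beta$ be the largest real part. Let $j$ be the largest multiplicity of a root of $\chi$ with real part $\beta$. For $\omega\in\R$, put
$$
v_\omega:=\frac{(M-(\beta+i\omega)I)^{j-1}P_{\beta+i\omega}\ev}{(j-1)!}
$$
if $\beta+i\omega$ is a root of $\chi$, and $v_\omega:=0$ otherwise. Then $Mv_\omega=(\beta+i\omega)v_\omega$ and $v_{-\omega}=\overline{v_\omega}$. Since $\chi$ is the minimal polynomial of $\ev$, at least one $v_\omega$ is nonzero. As $t\to+\infty$,
$$
t^{1-j}e^{-\beta t}g_t\ev=\sum_\omega e^{i\omega t}v_\omega+o(1).
$$
The left-hand side lies in $K$. Averaging over $t\in[1,T]$ and letting $T\to\infty$, we obtain $v_0\in K$. If we first multiply by the nonnegative function $1\pm\cos(\omega t+\phi)$, with $\omega\neq0$ and $\phi\in\R$, we obtain
$$
v_0\pm\re\bigl(e^{-i\phi}v_\omega\bigr)\in K .
$$
If $v_0$ were zero, then pointedness of $K$ would give $v_\omega=0$ for every $\omega$, a contradiction. Hence $v:=v_0$ is the required eigenvector. \qed

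\end{document}
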